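# Almost Optimal Risk-Constrained Best Policy Identification for Every Lipschitz Risk Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax sample complexity of finding the best policy under a risk constraint. The environment is an unknown episodic Markov decision process with $S$ states, $A$ actions, $H$ stages and total reward in $[0,1]$. The objective and the risk may be any Wasserstein-Lipschitz functionals of the law of the total reward, convex or not. Our algorithm, *Risk-Aware Explore-Plan-Track* (RA-EPT), uses $\tilde O(SAH/\epsilon^2)$ episodes, with no burn-in cost. It returns a policy that satisfies the constraint exactly and is within $\epsilon$ of every policy that satisfies it with margin $\epsilon$. This is the rate of risk-neutral learning, and we show that a variance constraint alone requires it. The same budget suffices to learn the entire set of attainable return distributions. We also obtain regret $\tilde O(\sqrt{SAHK})$ over $K$ episodes when the utility function changes adaptively at every episode.

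**Index Terms.** Risk-aware reinforcement learning, best policy identification, variance constraints, minimax sample complexity.

## I. Introduction

In best arm identification (BAI), an agent samples unknown distributions in order to find the one with the largest mean. A large mean is often insufficient, because the outcome must also be reliable. Hou, Tan and Zhong [1] studied BAI when the variance of the chosen arm must lie below a threshold. They gave an almost optimal algorithm, VA-LUCB, and proposed its framework for other risk measures. The underlying question is how many additional samples an agent needs in order to control risk.

The motivating applications, medical treatment and investment, usually involve a sequence of decisions, and the relevant risk is that of the total outcome. The agent must then choose among exponentially many policies. Risk measures such as the variance satisfy no Bellman optimality equation, and the feasible set need not be convex. A general risk measure also depends on the whole distribution of the outcome. We show that these difficulties cost only logarithmic factors in the minimax sample complexity.

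### A. Literature Review

For bandits, David *et al.* [2] considered a quantile constraint and Hou *et al.* [1] a variance constraint. Asymptotically optimal algorithms are known for tail-risk objectives [3] and for a constraint on a mean cost [4]. Degenne and Serré [5] study optimal rates for sequential testing and bandit identification. Bhat and Prashanth [6] used Wasserstein continuity to treat many risk measures together, and we adopt this viewpoint.

For a known Markov decision process (MDP), Mannor and Tsitsiklis [7] showed that mean-variance optimization can require randomized, history-dependent policies. Policy gradient methods for variance and conditional value-at-risk (CVaR) criteria converge to local solutions [8], [9]. Wang, Kallus and Sun [10] obtained nearly minimax regret for the CVaR objective, which has a representation with one scalar parameter. Bastani *et al.* [11] and Chen *et al.* [12] treat broad classes of risk objectives, but the resulting tabular sample complexities are superlinear in $S$. Rowland *et al.* [13] showed that, with a generative model, the return distribution of one fixed policy is essentially as easy to estimate as its mean.

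Constraints on expected costs admit nearly optimal algorithms [14], [15]. Convex constraints on a $d$-dimensional expected reward can be handled by approachability [16]. The tabular bounds for this problem [17], and for changing linear preferences [18], carry a factor $\min\{d,S\}$. For a return distribution discretized at accuracy $\epsilon$, the dimension is of order $1/\epsilon$. Learning a model that serves all reward functions requires order $S^2A/\epsilon^2$ episodes [19].

In our normalization, the risk-neutral sample complexity is $\tilde\Theta(SAH/\epsilon^2)$. Domingues *et al.* [20] proved the lower bound, and Zhang *et al.* [21] attained it for the full range of $\epsilon$.

### B. Contributions

We prove that the risk-neutral rate is attainable for every Lipschitz objective under any family of Lipschitz risk constraints (Theorem 1). To our knowledge, no bound of order $S/\epsilon^2$ was known in this generality, even without constraints. A matching lower bound holds for the variance (Theorem 4).

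The proof gives two further results. The set of all attainable return distributions can be learned at the same cost (Theorem 2). The minimax regret is unchanged, up to logarithms, when an adaptive adversary selects a new Lipschitz utility at every episode (Theorem 3).

We borrow the following ideas:

- augmenting the state with the accumulated reward [7];
- bonuses of order $1/n$ [22], [23], with the quadratic correction of Lee and Oh [22];
- an optimistic absorbing state [24];
- the union bound over dyadic visit counts of Zhang *et al.* [21];
- chaining [25], and approachability by online gradient steps [16], [26].

The new ingredient is a chaining argument in which all state-action pairs share one entropy budget, and which survives adaptive sampling.

## II. Problem Setup

Each episode starts in a fixed state $s_1$ and has $H$ stages. We call $x=(h,s,a)$ a *triple* and let $N:=SAH$. Taking action $a$ in state $s$ at stage $h$ produces a pair $(r,s')$ with an arbitrary unknown law depending on $x$. Here $s'$ is the next state and $r\in[0,1]^m$ is a vector of signals, for example a reward and a cost. The main case is $m=1$.

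We assume that the *return* $G:=\sum_{h=1}^H r_h$ lies in $[0,1]^m$ almost surely. Policies may be randomized and history-dependent. Let $\nu^\pi$ be the law of $G$ under policy $\pi$, and let $\mathcal K$ be the set of all these laws.

For laws on $[0,1]^m$, define
$$W(\mu,\mu'):=\max_{i\le m}\int_0^1\big|\mu(y_i>t)-\mu'(y_i>t)\big|\,dt .$$
This is the largest Wasserstein-1 distance between corresponding marginals. The agent is given an *objective* $f$, a *risk measure* $\rho$ and a threshold $c$. Both functionals are $B$-Lipschitz with respect to $W$. Examples with $m=1$ include:

- the mean ($B=1$), the variance ($B=2$), and CVaR at level $\alpha$ ($B=1/\alpha$);
- every distortion measure $\int_0^1 w(\mu(y>t))\,dt$ with $B$-Lipschitz $w$;
- the distance to a prescribed law ($B=1$);
- the violation $\sup_t\{\mathbb E(t-G)_+-\mathbb E(t-G_0)_+\}$ of second-order stochastic dominance over a benchmark $G_0$ ($B=1$).

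Any family of constraints $\rho_l\le c_l$ is covered by taking $\rho=\sup_l(\rho_l-c_l)$ and $c=0$.

Let
$$\mathrm{OPT}(c):=\sup\{f(\nu^\pi):\rho(\nu^\pi)\le c\},\qquad \sup\emptyset:=-\infty .$$
An algorithm plays complete episodes, with no simulator, and returns a policy or the infeasibility flag $\bot$. A policy $\hat\pi$ is *$\epsilon$-correct* if
$$\rho(\nu^{\hat\pi})\le c\qquad\text{and}\qquad f(\nu^{\hat\pi})\ge \mathrm{OPT}(c-\epsilon)-\epsilon .$$
The flag $\bot$ is $\epsilon$-correct if $\mathrm{OPT}(c-\epsilon)=-\infty$. An algorithm is *$(\epsilon,\delta)$-PAC* if, in every MDP, its output is $\epsilon$-correct with probability at least $1-\delta$. Corollary 1 removes the margin from the benchmark.

We write $\langle u,\mu\rangle:=\int u\,d\mu$. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters and in $\ln(1/\delta)$.

## III. The RA-EPT Algorithm

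The algorithm uses an accuracy $\gamma\in(0,1]$ and integers $L\ge10$ and $K$ satisfying
$$\frac{10^6NL^5\theta_0}{\gamma^2}\le K<2^L,\qquad\text{where }\ \theta_0:=4\Big(mL+\ln\frac1\delta\Big). \tag{1}$$
Set
$$M:=\Big\lceil \frac H\gamma\Big\rceil,\qquad \lambda:=\frac{\gamma}{1000L},\qquad b:=\frac{16(L+1)\theta_0}{\lambda}.$$
By (1), each of $N$, $m$, $M+1$, $K+1$ and $H/\lambda$ is at most $2^L$. We have not optimized the constants.

### A. Returns and Utilities

Round every observed signal down to a multiple of $1/M$. Let $P_x$ be the law of the rounded pair $(r,s')$, and let $Y\in\mathcal Y:=\{0,1/M,\dots,1\}^m$ be the sum of the rounded signals. Under every policy, the laws of $Y$ and $G$ are within $\gamma$ in $W$.

Let $y\oplus r$ be the coordinatewise minimum of $y+r$ and $1$. Given a function $Z(s,y)$ and a law $P$ of $(r,s')$, write $PZ(y)$ and $\mathrm{Var}_PZ(y)$ for the mean and variance of $Z(s',y\oplus r)$.

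The class of *utilities* is $\mathcal U:=\{u_g:g\in\mathcal G\}$, where
$$u_g(y):=\frac1M\sum_{i=1}^m\sum_{l=1}^{My_i}g_{il},\qquad \mathcal G:=\Big\{g\in\mathbb R^{m\times M}:\sum_i\max_l|g_{il}|\le1\Big\}.$$
Each utility vanishes at $0$ and has oscillation at most $1$. For laws on $\mathcal Y$,
$$W(\mu,\mu')=\max_{u\in\mathcal U}\langle u,\mu-\mu'\rangle. \tag{2}$$
Define the optimal values by $V^{\star,u}_{H+1}(s,y):=u(y)$ and
$$V^{\star,u}_h(s,y):=\max_aP_{(h,s,a)}V^{\star,u}_{h+1}(y).$$
Dynamic programming gives $V^\star(u):=V_1^{\star,u}(s_1,0)=\max_\pi\mathbb E^\pi u(Y)$.

### B. Sampling Strategy

Let $n_x$ be the largest power of two not exceeding the number of past visits to $x$, or $0$ if there are none. Let $\hat P_x$ be the empirical law of the first $n_x$ observations at $x$, chosen arbitrarily if $n_x=0$. Put $\kappa_x:=\min\{1,b/n_x\}$, with $b/0=\infty$.

The *optimistic values* are $\overline V^u_{H+1}(s,y):=u(y)$ and
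$$\overline V^u_h(s,y):=\max_a\big\{(1-\kappa_x)\hat P_x\overline V^u_{h+1}(y)+2\kappa_x\big\},\qquad x=(h,s,a). \tag{3}$$
In this model an episode exits at $x$ with probability $\kappa_x$ and then receives payoff $2$. Replacing $2$ by $-2$ defines the pessimistic values $\underline V$. Replacing every $\kappa_x$ by $0$ defines the values $\hat V$ of the empirical MDP.

We write $\overline V^k(u)$, $\underline V^k(u)$ and $\hat V^k(u)$ for these values at $(s_1,0)$ and stage $1$, computed before episode $k$. Given a utility $u_k$, *the learner* plays in episode $k$ a policy $\pi_k$ that is greedy for (3) with $u=u_k$.

### C. Planning and Tracking

**Algorithm 1 (RA-EPT).** Set $\gamma=\epsilon/(11B)$. Take the smallest $L$, and then the smallest $K$, satisfying (1).

1. **Explore.** Run the learner for $K$ episodes with $u_k\equiv0$. Select $\hat k$ minimizing $\overline V^k(0)$. Let $\hat{\mathcal K}$ be the polytope of laws of the final value of $y$ attainable in the empirical MDP of episode $\hat k$.
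2. **Plan.** Choose a *target* $\mu$ maximizing $f$ over $\{\mu\in\hat{\mathcal K}:\rho(\mu)\le c-7B\gamma\}$. If this set is empty, return $\bot$.
3. **Track.** Restart the learner with no data and put $g_1=0$. For $k=1,\dots,K$, run it with $u_k=u_{g_k}$, observe $Y_k$, and set
$$d_{k,il}:=\mu(y_i\ge l/M)-\mathbf 1\{Y_{k,i}\ge l/M\},\qquad g_{k+1}:=\Pi_{\mathcal G}\Big(g_k+\frac{d_k}{\sqrt{mK}}\Big),$$
where $\Pi_{\mathcal G}$ is the Euclidean projection.
4. Return the policy $\hat\pi$ that draws one of the $K$ policies of Step 3 uniformly and follows it.

Step 2 retains only a distribution. A policy producing that distribution in the empirical MDP may behave differently in the true one, since a triple can have far fewer than $S$ observations. Step 3 finds a policy that realizes the target in the true MDP.

## IV. Bounds on the Time Complexity

### A. Time Complexity of RA-EPT

**Theorem 1 (Upper bound).** *For all $B$-Lipschitz $f$ and $\rho$, and all $c\in\mathbb R$, $\epsilon\in(0,B]$ and $\delta\in(0,1)$, RA-EPT is $(\epsilon,\delta)$-PAC. It uses at most*
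$$2K=O\Big(\frac{B^2SAH}{\epsilon^2}\Big(m+\ln\frac1\delta\Big)L^6\Big)$$
*episodes, where $L=O\big(\ln(2mSAHB\ln(e/\delta)/\epsilon)\big)$. The implied constants are absolute.*

The exploration step uses no information about $f$, $\rho$ or $c$, and it has its own guarantee.

**Theorem 2 (All attainable distributions).** *Let $\epsilon\in(0,1]$ and run Step 1 with $\gamma=\epsilon/4$. This takes $\tilde O\big(SAH(m+\ln\frac1\delta)/\epsilon^2\big)$ episodes. With probability at least $1-\delta$, the Hausdorff distance in $W$ between $\hat{\mathcal K}$ and $\mathcal K$ is less than $\epsilon$.*

One data set therefore approximates the mean-variance frontier and the frontier of every other pair of Lipschitz functionals simultaneously.

**Theorem 3 (Regret).** *Let $m=1$. For every $K\ge1$ and $\delta\in(0,1)$, the learner can be tuned so that each of the following holds with probability at least $1-\delta$.*

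*(a) If 1-Lipschitz functions $u_k:[0,1]\to\mathbb R$ are chosen adaptively and revealed before each episode, then*
$$\sum_{k=1}^K\Big(\sup_\pi\mathbb E^\pi u_k(G)-\mathbb E^{\pi_k}u_k(G)\Big)=\tilde O\Big(\sqrt{SAHK\ln(e/\delta)}\Big).$$

*(b) If $f(\mu)=\sup_{u\in\mathcal F}\langle u,\mu\rangle<\infty$ for a set $\mathcal F$ of 1-Lipschitz functions, then a suitable choice of the $u_k$ gives the same bound for $\sum_k\big(\sup_\pi f(\nu^\pi)-f(\nu^{\pi_k})\big)$.*

After rescaling, part (b) covers the mean-variance criterion and all risk-averse spectral criteria with bounded spectrum.

As in [1], we can dispense with the margin without knowing any gap. Define the *risk gap*
$$\Delta:=\sup\{t\ge0:\mathrm{OPT}(c+t)\le\mathrm{OPT}(c-t)+\epsilon/2\},$$
where $-\infty\le-\infty$ is regarded as true.

**Corollary 1 (No margin).** *Suppose $\Delta>0$. There is an algorithm, not given $\Delta$, that with probability at least $1-\delta$ stops within*
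$$\tilde O\Big(\frac{B^2SAH\,(m+\ln(1/\delta))}{\min\{\epsilon,\Delta\}^2}\Big)$$
*episodes and behaves as follows. If no policy has risk at most $c$, it returns $\bot$. Otherwise it returns $\hat\pi$ with $\rho(\nu^{\hat\pi})\le c$ and $f(\nu^{\hat\pi})\ge\mathrm{OPT}(c)-\epsilon$.*

**Remark 1.** For fixed $m$, Steps 1 and 3 take polynomial time. Step 2 is a planning problem in a known MDP, and its cost depends on $f$ and $\rho$. To maximize the mean under a variance constraint, one can restrict the mean to each interval of length $\gamma$ and minimize the second moment, as in [7]. This takes $O(1/\gamma)$ linear programs and adds $O(\gamma)$ to the tolerances.

### B. Lower Bound

**Theorem 4 (Lower bound).** *Let $m=1$, $S\ge3$, $A\ge2$, $H\ge2\log_2S$, $\epsilon\le1/32$ and $\delta\le1/4$. Let $\rho$ be the variance and $c=3/16-\epsilon$. There is an MDP in which every $(\epsilon,\delta)$-PAC algorithm, for any objective, uses in expectation at least*
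$$\frac{SAH}{2000\,\epsilon^2}\ln\frac1{2.4\delta}\quad\text{episodes.}$$

The proof also shows that the factor $\Delta^{-2}$ in Corollary 1 is necessary. Theorems 1 and 4 together give the following.

**Corollary 2 (Almost optimality of RA-EPT).** *In the range of Theorem 4, the minimax sample complexity of variance-constrained best policy identification is $\tilde\Theta\big(SAH\epsilon^{-2}\ln(1/\delta)\big)$. No pair of 2-Lipschitz functionals is harder by more than logarithmic factors.*

### C. Comparison to Earlier Bounds

- **Bandits.** The model of [1] is the case $S=H=m=1$. Its guarantee concerns a single arm and depends on the gaps of all arms. Ours permits randomization and is a worst-case bound, so neither result contains the other.
- **Vector rewards.** Treating a discretized law as a vector reward introduces a factor of order $\min\{1/\epsilon,S\}$ in the bounds of [17], [18]. Theorems 1 and 3 avoid this factor and have the optimal dependence on $H$.
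- **General risk objectives.** Relative to [11], [12], we allow constraints and obtain the optimal tabular rate. The results of [12] also cover function approximation and the larger class of functionals that are Lipschitz in the Kolmogorov distance.
- **Particular measures.** The factor $B^2$ is necessary over the whole class, by rescaling Theorem 4. It can be improved for specific measures, as [10] does for CVaR.

## V. Sketch of the Proof of Theorem 1

All the upper bounds follow from one property of the learner.

**Lemma 1.** *Assume (1), and run the learner for $K$ episodes with utilities $u_k\in\mathcal U$ chosen adaptively. With probability at least $1-\delta/4$, both of the following hold.*

*(a) $\underline V^k(u)-\gamma\le V^\star(u)\le\overline V^k(u)+\gamma$ for all $k\le K$ and all $u\in\mathcal U$.*

*(b) $\sum_{k=1}^K\big(\overline V^k(u_k)-u_k(Y_k)\big)\le\gamma K$.*

With $u_k\equiv0$, part (b) produces a model in which every policy is unlikely to exit. Part (a) then shows that $\hat V$ and $V^\star$ are uniformly close on $\mathcal U$. These are the support functions of the empirical and true sets of laws, so the sets are close. In Step 3, the gradient steps search for a utility that separates the target from the observed returns. Lemma 1 shows that the learner matches the target on these utilities, so the law of its returns approaches the target.

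The difficulty in Lemma 1 is uniformity in $u$. At resolution $2^{-j}$, the class $\mathcal U$ has metric entropy of order $m2^j$. A union bound at the finest resolution loses a factor $1/\gamma$. Chaining separately at every triple loses a power of $H$, because it lets each stage select its own worst utility.

An episode, however, uses one utility at all stages. For a fixed increment of the chain, the errors at different triples are independent. Hence only about $m2^j/\theta$ triples can simultaneously have errors of probability $e^{-\theta}$. The entropy is then paid once per episode, where it is offset by the squared size $4^{-j}$ of the increment.

In part (b), the value functions also depend on the visit counts. We mark triples whenever too many of them have large errors in the same episode. A union bound over all possible evolutions of the counts shows that few triples are ever marked. The marked triples are charged once for the whole run, and the others are charged to the budget of each episode.

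## VI. Conclusion and Future Direction

In tabular MDPs with stage-dependent transitions, Lipschitz risk objectives and constraints have the same minimax sample complexity as the mean, up to logarithmic factors. We have not determined the instance-dependent complexity. It is also open whether the factor $m$ can be replaced by $\ln m$, and whether Theorem 1 holds for the Kolmogorov distance.

## Appendices

Appendix A proves Lemma 1. Appendix B derives Theorems 1–3 and Corollary 1. Appendix C proves Theorem 4.

## Appendix A. Proof of Lemma 1

Generate in advance an independent i.i.d. sequence from $P_x$ for each triple $x$. The $l$-th visit to $x$ reveals its $l$-th entry. A *count vector* $\mathbf n=(n_x)$ has entries in $\{0\}\cup\mathcal N$, where $\mathcal N:=\{1,2,4,\dots,2^{L-1}\}$. Every count vector defines optimistic values through (3), whether or not it occurs in the run.

A *value family* $(V^v)_{v\in\mathcal U}$ is either the true family $(V^{\star,v})$ or the optimistic family $(\overline V^v)$ of a count vector. By backward induction, its members take values in $[-1,2]$ and satisfy
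$$\|V^v_h-V^{v'}_h\|_\infty\le\|v-v'\|_\infty. \tag{4}$$

### A.1. Nets and Potentials

A 1-Lipschitz function on $[0,1]$ that vanishes at $0$ is within $1/l$ of one of the $2^l$ paths that start at $0$ and have slope $\pm1$ on each of $l$ equal intervals. This follows by choosing each slope to minimize the error at the next endpoint.

Write $u\in\mathcal U$ as $\sum_iu_i(y_i)$, where the Lipschitz constants of the $u_i$ sum to at most $1$. Round these constants up to positive multiples of $1/m$. Their sum is then at most $2$, and there are at most $\binom{2m}m\le4^m$ possibilities.

For $j\ge1$, apply the path approximation to each rescaled $u_i$ with $l=2^{j+2}$. This covers $\mathcal U$ at radius $2^{-j-1}$. Moving the centers into $\mathcal U$ gives a $2^{-j}$-net $\mathcal U_j\subset\mathcal U$ of size at most $2^{5m2^j}$. Put $\mathcal U_0:=\{0\}$.

For $1\le j\le L$, a *link of level $j$* consists of a sign $\sigma\in\{\pm1\}$ and a pair $(v,v')\in\mathcal U_j\times\mathcal U_{j-1}$ with $\|v-v'\|_\infty\le3\cdot2^{-j}$. In a given value family, its *link function* is
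$$Z_h:=\phi(V^v_h)-\phi(V^{v'}_h),\qquad \phi(z):=z+\sigma\lambda(L+1-j)(2-z)^2 .$$
A link of level $0$ consists of a sign alone, and its function is $Z_h:=\phi(V^0_h)$.

There are at most $e^{E_j}$ links of level $j$, where $E_j:=6m2^j$. The function $\phi$ is 2-Lipschitz on $[-1,2]$ and is bounded there by $6$. Thus (4) gives $|Z_h|\le R_j:=6\cdot2^{-j}$ at every level.

For $u\in\mathcal U$, let $u^{(j)}$ be a nearest point of $\mathcal U_j$. Define the *potential*
$$\Phi^\sigma_h:=V_h^u+\sigma\lambda\sum_{j=0}^L\big(2-V_h^{u^{(j)}}\big)^2 .$$
The sign $\sigma$ and the points $u^{(j)}$ determine one link at each level. Call their functions $Z^{(0)},\dots,Z^{(L)}$. Summation by parts and (4) give
$$\Big\|\Phi_h^\sigma-\sum_{j=0}^LZ_h^{(j)}\Big\|_\infty=\big\|V^u_h-V_h^{u^{(L)}}\big\|_\infty\le2^{-L}\le\frac\lambda H. \tag{5}$$

Fix $x=(h,s,a)$ and $y$. For a law $P$, put $\Sigma_P:=\sum_{j=0}^L\mathrm{Var}_PV_{h+1}^{u^{(j)}}(y)$. Since each $\phi$ is 2-Lipschitz,
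$$\sum_{j=0}^L\mathrm{Var}_PZ^{(j)}_{h+1}(y)\le16\,\Sigma_P. \tag{6}$$

Now take $P=P_x$ for the true family, or $P=\hat P_x$ for an optimistic family. For every action $a$ and every $v$, we have $PV^v_{h+1}(y)\le V_h^v(s,y)\le2$. Writing a second moment as a squared mean plus a variance therefore gives
$$\sum_{j=0}^LP\big(2-V_{h+1}^{u^{(j)}}\big)^2(y)\ \ge\ \sum_{j=0}^L\big(2-V_h^{u^{(j)}}(s,y)\big)^2+\Sigma_P. \tag{7}$$

### A.2. The Error at One Triple

Fix a link function $Z$ of level $j$, a triple $x$ at stage $h$, and $n\in\mathcal N$. Write $P=P_x$, and let $\hat P$ be the empirical law of the first $n$ samples of $x$. Put
$$D(y):=|\hat PZ_{h+1}(y)-PZ_{h+1}(y)|,\qquad \omega(y):=\min\{\mathrm{Var}_PZ_{h+1}(y),\mathrm{Var}_{\hat P}Z_{h+1}(y)\}.$$
We call $x$ *$(n,\theta)$-bad* for $Z$ if, for some $y\in\mathcal Y$,
$$D(y)>\sqrt{2\omega(y)\theta/n}+6R_j\theta/n .$$

We use the following standard bounds. For $n$ i.i.d. variables in an interval of length $R$, the sample mean is within $\sqrt{2\omega\theta/n}+3R\theta/n$ of the mean. This holds with probability at least $1-2e^{-\theta}$ when $\omega$ is the variance, by Bernstein's inequality. It holds with probability at least $1-3e^{-\theta}$ when $\omega$ is the variance of the empirical law [28, Theorem 1].

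Consequently, if $Z_{h+1}$ is independent of the samples of $x$ and $\theta\ge\theta_0$, then
$$\mathbb P[x\text{ is }(n,\theta)\text{-bad}]\le5|\mathcal Y|e^{-\theta}\le e^{-\theta/2}/N. \tag{8}$$
The last step uses $5N|\mathcal Y|\le5\cdot2^{2mL}\le e^{\theta_0/2}$.

Let $\Theta:=\{2^l\theta_0:0\le l<L\}$. The *score* of $(x,n)$ for $Z$ is the largest $\theta\in\Theta$ for which $x$ is $(n,\theta)$-bad, or $0$ if there is none. No triple is bad when $\theta\ge n$. Hence a triple with score $t$ is not $(n,\max\{\theta_0,2t\})$-bad.

Put $w_j:=72\lambda4^{-j}/\theta_0$. Since $\theta_0\ge4mL$,
$$\sum_{j=0}^Lw_j\cdot4E_jL^2\le864\lambda L. \tag{9}$$

**Lemma 2.** *Fix a value family, $u$ and $\sigma$. Let $t_j$ be the score of $(x,n)$ for $Z^{(j)}$. For every $y$,*
$$|\hat P\Phi^\sigma_{h+1}(y)-P\Phi^\sigma_{h+1}(y)|\le\lambda\min\{\Sigma_P,\Sigma_{\hat P}\}+\frac bn+\frac{2\lambda}H+\sum_{j=0}^Lt_j\min\Big\{\frac{32}{\lambda n},w_j\Big\}.$$

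*Proof.* Fix $j$ and let $\theta=\max\{\theta_0,2t_j\}$. The AM–GM inequality and $6R_j\le8/\lambda$ give
$$D\le\sqrt{\frac{2\omega\theta}n}+\frac{6R_j\theta}n\le\frac{\lambda\omega}{16}+\frac{16\theta_0}{\lambda n}+\frac{32t_j}{\lambda n}.$$
Since $\omega\le R_j^2$ and $D\le2R_j$, we also have $D\le8R_j\sqrt{\theta/n}$. When $t_j>0$, AM–GM turns this into
$$D\le8R_j\sqrt{\frac{2t_j}n}\le\frac{16\theta_0}{\lambda n}+\frac{2\lambda R_j^2t_j}{\theta_0}=\frac{16\theta_0}{\lambda n}+w_jt_j .$$
Thus, in all cases,
$$D\le\frac{\lambda\omega}{16}+\frac{16\theta_0}{\lambda n}+t_j\min\Big\{\frac{32}{\lambda n},w_j\Big\}.$$
Sum over $j$ and use (5) and (6). ∎

### A.3. Counting Bad Triples

**Lemma 3.** *With probability at least $1-\delta/8$, the following hold for all $0\le j\le L$, $n\in\mathcal N$ and $\theta\in\Theta$, with $q:=\lceil4E_j/\theta\rceil$.*

*(i) For each link of level $j$, fewer than $q$ triples are $(n,\theta)$-bad in the true family.*

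*(ii) Let $\mathbf n^1\le\dots\le\mathbf n^K$ be any count vectors. Let $\mathcal X_1,\dots,\mathcal X_K$ be disjoint sets of triples, each empty or of size at least $q$. Suppose that for each $k$ there is a link of level $j$ for which every triple of $\mathcal X_k$ is $(n,\theta)$-bad in the optimistic family of $\mathbf n^k$. Then*
$$\theta\sum_k|\mathcal X_k|\le4NL^2+\theta_0 .$$

*Proof.* Fix $(j,n,\theta)$. The link functions of the true family are deterministic, and distinct triples have independent samples. By (8), statement (i) fails with probability at most
$$e^{E_j}N^q\big(e^{-\theta/2}/N\big)^q\le e^{-\theta q/4}\le e^{-\theta_0/4}.$$

For (ii), first fix the count vectors, the sets and the links. Let $p=\sum_k|\mathcal X_k|$. The link functions at stage $h+1$ depend only on the samples of stages later than $h$. Conditionally on those samples, the bad events of distinct stage-$h$ triples are independent, and each satisfies (8). Conditioning successively from stage $H$ down to stage $1$ shows that all $p$ events occur with probability at most $e^{-\theta p/2}$.

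At most $p/q$ of the sets are nonempty. Their links can therefore be chosen in at most $e^{E_jp/q}\le e^{\theta p/4}$ ways.

A nondecreasing sequence of count vectors is determined by the first index, if any, at which each triple reaches each element of $\mathcal N$. There are thus at most $(K+1)^{NL}$ such sequences. There are at most $(K+1)^N$ choices of the sets. The product of these numbers is at most $2^{NL(L+1)}\le e^{NL^2}$.

A union bound over the choices with $\theta p>4NL^2+\theta_0$ shows that (ii) fails with probability at most $e^{-\theta_0/4}$. Finally, there are $(L+1)L^2$ choices of $(j,n,\theta)$, and
$$2(L+1)L^2e^{-\theta_0/4}\le2(L+1)L^2e^{-L}\delta\le\delta/8. \qquad ∎$$

We work on the event of Lemma 3 for the rest of this appendix.

### A.4. Proof of Lemma 1(a)

Fix $u$, a count vector and a sign $\sigma$, and use the potentials of the true family. Let $t_j(x)$ be the score of $(x,n_x)$ for $Z^{(j)}$, with $t_j(x)=0$ if $n_x=0$. Define
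$$e_h:=\sum_{h'=h}^H\Big(\frac{2\lambda}H+\sum_{x\text{ at stage }h'}\ \sum_{j=0}^Lw_jt_j(x)\Big).$$
By Lemma 3(i), each pair $(n,\theta)$ contributes at most $\theta(q-1)\le4E_j$ to $\sum_xt_j(x)$. There are $L^2$ such pairs, so (9) gives
$$e_1+9\lambda(L+1)\le2\lambda+864\lambda L+9\lambda(L+1)\le0.9\gamma. \tag{10}$$

*Optimistic values.* Take $\sigma=+1$ and $\Psi_h:=\Phi^+_h-9\lambda(L+1)$. Then
$$V_h^{\star,u}-9\lambda(L+1)\le\Psi_h\le V_h^{\star,u}\le1 .$$
We prove $\overline V^u_h\ge\Psi_h-e_h$ by backward induction. The claim holds at $h=H+1$.

At $(h,s,y)$, choose an action that is optimal for $u$ in the true MDP, and let $x$ be its triple. If $\kappa_x=1$, then $\overline V_h^u(s,y)=2$ and the claim holds. Otherwise $\kappa_x=b/n_x$, and
$$\begin{aligned}
\overline V_h^u(s,y)&\ge(1-\kappa_x)\big(\hat P_x\Psi_{h+1}(y)-e_{h+1}\big)+2\kappa_x\\
&\ge\hat P_x\Psi_{h+1}(y)-e_{h+1}+\kappa_x\\
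&\ge P_x\Psi_{h+1}(y)-\lambda\Sigma_{P_x}-e_h\\
&\ge\Psi_h(s,y)-e_h .
\end{aligned}$$
The second line uses $\Psi\le1$, and the third uses Lemma 2. The last uses (7) and the optimality of the action. By (10), $\overline V(u)\ge V^\star(u)-\gamma$.

*Pessimistic values.* Take $\sigma=-1$ and $\Psi_h:=\Phi_h^-+9\lambda(L+1)$. Then
$$-1\le V^{\star,u}_h\le\Psi_h\le V_h^{\star,u}+9\lambda(L+1).$$
We prove $\underline V_h^u\le\Psi_h+e_h$, which again holds at $h=H+1$. An action with $\kappa_x=1$ has value $-2$. Any other action has value at most
$$\hat P_x\Psi_{h+1}(y)+e_{h+1}-\kappa_x\le P_x\Psi_{h+1}(y)+\lambda\Sigma_{P_x}+e_h\le\Psi_h(s,y)+e_h .$$
Here we used Lemma 2, inequality (7), and $P_xV^{\star,u}_{h+1}(y)\le V_h^{\star,u}(s,y)$. By (10), $\underline V(u)\le V^\star(u)+\gamma$. ∎

### A.5. Proof of Lemma 1(b)

In episode $k$, let $\Phi$ be the potential with $\sigma=+1$ and $u=u_k$ in the current optimistic family. It is determined before the episode and takes values in $[-1,3]$.

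Consider stage $h$, with current pair $(s,y)$ and played triple $x$. If $\kappa_x<1$, greediness and (7) give
$$\Phi_h(s,y)\le\hat P_x\Phi_{h+1}(y)+3\kappa_x-\lambda\Sigma_{\hat P_x}.$$
Lemma 2 then yields
$$\Phi_h(s,y)-P_x\Phi_{h+1}(y)\le4\kappa_x+\frac{2\lambda}H+\beta_{k,h},\qquad \beta_{k,h}:=\sum_jt_j\min\Big\{\frac{32}{\lambda n_x},w_j\Big\}. \tag{11}$$
If $\kappa_x=1$, the inequality in (11) holds with $\beta_{k,h}:=0$, by the range of $\Phi$.

We have $\Phi_1(s_1,0)\ge\overline V^k(u_k)$, and the terminal potential is at most $u_k(Y_k)+9\lambda(L+1)$. Summing (11) gives
$$\sum_k\big(\overline V^k(u_k)-u_k(Y_k)\big)\le K\lambda\big(9(L+1)+2\big)+\Xi+4\sum_{k,h}\kappa_x+\sum_{k,h}\beta_{k,h}. \tag{12}$$
Here $\Xi$ is the sum, over all $KH$ steps, of $P_x\Phi_{h+1}(y)$ minus the realized value of $\Phi_{h+1}$. We bound the last three terms in turn.

*The martingale.* The summands of $\Xi$ are martingale differences with conditional range at most $4$. By the Azuma–Hoeffding inequality, $\Xi\le\sqrt{2KH\theta_0}$ except with probability $e^{-\theta_0/4}\le\delta/8$.

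*The exit probabilities.* A triple is visited at most once while $n_x=0$, and at most $n$ times while $n_x=n\in\mathcal N$. Therefore
$$4\sum_{k,h}\kappa_x\le4N(1+Lb)\le2NL^4\theta_0/\lambda .$$

*The scores.* Fix $(j,n,\theta)$, and let $q$ be as in Lemma 3. Call a visit *relevant* if it has $n_x=n$ and $t_j=\theta$. Examine the episodes in order. Whenever episode $k$ has relevant visits to at least $q$ unmarked triples, mark those triples and call their set $\mathcal X_k$. Otherwise let $\mathcal X_k=\emptyset$.

The sets $\mathcal X_k$ are disjoint, and all visits in one episode use the same link and the same count vector. Lemma 3(ii) shows that at most $(4NL^2+\theta_0)/\theta$ triples are ever marked.

Each marked triple has at most $n$ relevant visits in the whole run. Each such visit contributes at most $32\theta/(\lambda n)$ to $\sum_{k,h}\beta_{k,h}$. The marked triples therefore contribute at most $32(4NL^2+\theta_0)/\lambda$.

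Every episode has at most $q-1$ relevant visits to triples that are never marked. Together they contribute at most $w_j\theta(q-1)\le4E_jw_j$.

Summing over $(j,n,\theta)$ and using (9) and $\theta_0\ge4L$, we obtain
$$\sum_{k,h}\beta_{k,h}\le\frac{32(L+1)L^2(4NL^2+\theta_0)}\lambda+864\lambda LK\le\frac{39NL^4\theta_0}\lambda+864\lambda LK .$$

By (1), the right side of (12) is now at most
$$0.9\gamma K+\frac{41000\,NL^5\theta_0}\gamma+\sqrt{2KH\theta_0}\le\gamma K .$$
The total failure probability is at most $\delta/4$. ∎

## Appendix B. Proofs of the Upper Bounds

**Proof of Theorem 2.** Work on the event of Lemma 1 for Step 1, and evaluate all empirical values at episode $\hat k$. Part (b) with $u_k=0$ gives $\overline V(0)\le\gamma$. By (3), $\overline V(0)$ is twice the largest exit probability of any policy. Every policy therefore exits with probability at most $\gamma/2$.

An exit changes the payoff by at most $3$. Hence $\overline V(u)$ and $\underline V(u)$ are both within $1.5\gamma$ of $\hat V(u)$. Part (a) gives
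$$|\hat V(u)-V^\star(u)|\le2.5\gamma\qquad\text{for all }u\in\mathcal U. \tag{13}$$

Let $\tilde{\mathcal K}$ be the set of true laws of $Y$. It is convex because policies can be mixed. For $\mu\in\hat{\mathcal K}$, equation (2) and the minimax theorem give
$$\inf_{\nu\in\tilde{\mathcal K}}W(\mu,\nu)=\max_{u\in\mathcal U}\big\{\langle u,\mu\rangle-V^\star(u)\big\}\le2.5\gamma .$$
The same argument applies with the two sets exchanged. Rounding adds at most $\gamma$, so the Hausdorff distance between $\hat{\mathcal K}$ and $\mathcal K$ is at most $3.5\gamma<4\gamma$. ∎

**Proof of Theorem 1.** The bound on $K$ follows from (1). Apply Lemma 1 to Step 1 and, conditionally on that step, to Step 3.

Suppose a target $\mu$ is selected. By (13) and Lemma 1(a), every episode $k$ of Step 3 satisfies
$$\langle u_k,\mu\rangle\le V^\star(u_k)+2.5\gamma\le\overline V^k(u_k)+3.5\gamma. \tag{14}$$

Give $\mathbb R^{m\times M}$ the inner product $g\cdot g':=M^{-1}\sum_{i,l}g_{il}g'_{il}$. Then $\mathcal G$ lies in the unit ball, $\|d_k\|\le\sqrt m$, and $g\cdot d_k=\langle u_g,\mu\rangle-u_g(Y_k)$. Projected gradient ascent from $0$ with step $\eta$ has regret at most $1/(2\eta)+\eta mK/2$ [27]. For our step size this equals $\sqrt{mK}$.

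Let $\hat\mu$ be the empirical law of $Y_1,\dots,Y_K$. By (2), (14) and Lemma 1(b),
$$\begin{aligned}
W(\mu,\hat\mu)=\max_{g\in\mathcal G}\frac1K\sum_kg\cdot d_k
&\le\frac1K\sum_k\big(\langle u_k,\mu\rangle-u_k(Y_k)\big)+\sqrt{\frac mK}\\
&\le3.5\gamma+\gamma+0.5\gamma=5\gamma .
\end{aligned}$$

The law of $Y$ under $\hat\pi$ is the average of the conditional laws of the $Y_k$. Apply the Azuma–Hoeffding inequality to each of the $mM$ sequences $\mathbf 1\{Y_{k,i}\ge l/M\}$. This shows that the average is within $\gamma$ of $\hat\mu$, except with probability $2mMe^{-2\gamma^2K}\le\delta/4$. Including the rounding error,
$$W(\nu^{\hat\pi},\mu)\le7\gamma. \tag{15}$$
Since $\rho(\mu)\le c-7B\gamma$, we conclude that $\rho(\nu^{\hat\pi})\le c$.

Now let $\pi$ be any policy with $\rho(\nu^\pi)\le c-\epsilon=c-11B\gamma$. By the preceding proof, some $\mu'\in\hat{\mathcal K}$ is within $4\gamma$ of $\nu^\pi$. Then $\rho(\mu')\le c-7B\gamma$, so the algorithm does not return $\bot$, and
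$$f(\mu)\ge f(\mu')\ge f(\nu^\pi)-4B\gamma. \tag{16}$$
Together, (15) and (16) give $f(\nu^{\hat\pi})\ge f(\nu^\pi)-\epsilon$. The total failure probability is at most $3\delta/4$. ∎

**Proof of Theorem 3.** Take $L=\max\{10,\lfloor\log_2K\rfloor+1\}$ and $\gamma=(10^6NL^5\theta_0/K)^{1/2}$. If $\gamma>1$, the regret of any policy is at most $K\le\gamma K$. Otherwise (1) holds.

For a 1-Lipschitz $u$, the restriction of $u-u(0)$ to $\mathcal Y$ lies in $\mathcal U$. Extend the notation by $\overline V^k(u):=u(0)+\overline V^k(u-u(0))$. Lemma 1, the rounding bound and the Azuma–Hoeffding inequality give, with probability at least $1-\delta$,
$$\sup_\pi\mathbb E^\pi u(G)\le\overline V^k(u)+2\gamma\quad\text{for all }k,u,\qquad \sum_k\big(\overline V^k(u_k)-\mathbb E^{\pi_k}u_k(G)\big)\le3\gamma K .$$
The regret in (a) is therefore at most $5\gamma K$.

For (b), choose $u_k\in\mathcal F$ maximizing $\overline V^k$ to within $\gamma$. Then $\sup_\pi f(\nu^\pi)\le\overline V^k(u_k)+3\gamma$ and $f(\nu^{\pi_k})\ge\mathbb E^{\pi_k}u_k(G)$. The regret is at most $6\gamma K$. ∎

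**Proof of Corollary 1.** Let a run of RA-EPT report $\hat f:=f(\mu)$, or $-\infty$ if it returns $\bot$. Consider a run with threshold $c'$ and tolerance $\eta$. On the event used in Theorem 1, (15) and (16) give
$$\mathrm{OPT}(c'-\eta)-\eta\le\hat f\le\mathrm{OPT}(c')+\eta,$$
and any returned policy has objective value at least $\hat f-\eta$.

In round $l=1,2,\dots$, set $\eta=2^{-l}\epsilon/4$. Run RA-EPT at thresholds $c$ and $c+\eta$, each with tolerance $\eta$ and confidence parameter $\delta/(4l^2)$. Call the reports $\hat f^-$ and $\hat f^+$. Stop when $\hat f^+\le\hat f^-+3\epsilon/4$, and return the output of the first run. With probability at least $1-\delta$, the guarantees above hold for all runs.

At stopping,
$$\mathrm{OPT}(c)\le\hat f^++\eta\le\hat f^-+3\epsilon/4+\eta .$$
Thus $\bot$ is returned only if no policy is feasible. A returned policy is feasible and is within $3\epsilon/4+2\eta\le\epsilon$ of $\mathrm{OPT}(c)$.

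Once $\eta<\Delta$,
$$\hat f^+\le\mathrm{OPT}(c+\eta)+\eta\le\mathrm{OPT}(c-\eta)+\epsilon/2+\eta\le\hat f^-+3\epsilon/4,$$
so the procedure stops. Summing the costs of the rounds proves the bound. ∎

## Appendix C. Proof of the Lower Bound

We adapt the construction of Domingues *et al.* [20]. Let $D=\lfloor\log_2(S-1)\rfloor-1$. Use a waiting state, a sink, and a complete binary tree of depth $D$. This requires $2^{D+1}+1\le S$ states.

All transitions are deterministic. The agent starts in the waiting state and chooses a stage in $\{1,\dots,H-D-1\}$ at which to move to the root. The move is forced at the last of these stages. The agent then chooses a path to a leaf. At the leaf it takes one action, receives a Bernoulli reward with mean $p_x$, and moves to the sink. All other rewards are zero.

Each episode is thus one pull of a bandit with $2^DA(H-D-1)\ge SAH/12$ arms.

In the reference instance, every $p_x$ equals $3/4$. Every policy has variance $3/16>c$, so the only $\epsilon$-correct output is $\bot$.

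In the alternative indexed by $x$, increase only $p_x$, to $3/4+4\epsilon\le7/8$. The policy that selects $x$ has variance
$$3/16-2\epsilon-16\epsilon^2\le c-\epsilon,$$
so $\bot$ is incorrect. The Bernoulli divergence satisfies
$$\mathrm{kl}\big(\tfrac34,\tfrac34+4\epsilon\big)\le\frac{(4\epsilon)^2}{(7/8)(1/8)}\le147\epsilon^2 .$$

Let $T_x$ be the number of pulls of $x$. We may assume that the expected number of episodes in the reference instance is finite. By [29, Lemma 1], the sum over arms of expected pulls times divergence is at least the binary divergence between the two probabilities of any event determined at stopping. For the event that the output is $\bot$, this gives
$$147\epsilon^2\,\mathbb E[T_x]\ge\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}.$$
Summing over the arms proves Theorem 4.

The risk gap of the reference instance is $3/16-c$, and the argument uses only the decision about feasibility. It therefore also gives the lower bound $\Omega(SAH\Delta^{-2}\ln(1/\delta))$ in the setting of Corollary 1. ∎
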